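# SHARP COMPARISON OF LEAST SQUARES AND MINIMAX RESIDUAL POLYNOMIALS OVER TWO DISJOINT INTERVALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $a<b<0<c<d$. Saad proved that the least squares residual polynomial of degree $n$, for the sum of the Chebyshev weights of $[a,b]$ and $[c,d]$, and the minimax residual polynomial have norms within a factor $2(n+1)^{1/2}$ of each other. We show that in the uniform norm this factor can be replaced by $C\rho^{1/4}$, where $C$ is an absolute constant and $\rho\ge1$ is the ratio of the larger to the smaller of $c-a$ and $d-b$. The worst factor over all pairs of intervals with $\rho\le R$ has the exact order $\min\{n^{1/2},R^{1/4}\}$. In the least squares norm the factor can be replaced by $5\kappa^{1/4}$, where $\kappa=\max\{a/b,d/c\}$. Finally, multiplying the two weights by explicit constants makes the factor in the uniform norm an absolute constant.

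## 1. Introduction

Consider a symmetric indefinite system $Ax=f$ whose eigenvalues lie in $E=[a,b]\cup[c,d]$, with $a<b<0<c<d$. A polynomial iteration produces residuals $r_n=p_n(A)r_0$ with $p_n(0)=1$, and its worst case is measured by the uniform norm of $p_n$ on $E$. The best choice is the minimax polynomial $p_n^\infty$, whose computation was studied by de Boor and Rice [5]. The Generalized Chebyshev Iteration of Saad [9] uses instead the polynomial $p_n^*$ which minimizes a least squares norm $\|\cdot\|_C$ built from the Chebyshev weights of the two intervals. This polynomial is available through a three term recurrence. The substitution is justified by Theorem 3.4 of [9], which gives

$$\|p_n^*\|_\infty\le 2(n+1)^{1/2}\|p_n^\infty\|_\infty,\qquad \|p_n^\infty\|_C\le 2(n+1)^{1/2}\|p_n^*\|_C. \tag{1.1}$$

Much is known about each of the two extremal problems when the set is fixed. The asymptotic theory is due to Widom [12]. Schiefermayr [11] bounded the minimax value from below, and Christiansen, Simon and Zinchenko [3], [4] gave upper bounds and weighted versions in terms of Green functions. Alpan and Zinchenko [1] recently obtained asymptotic bounds for monic $L^p$ extremal polynomials on very general real sets. Iterations for indefinite systems based on other weights were proposed by Frankenberger and Hanke [6] and by Ballew and Trogdon [2].

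For fixed intervals the asymptotic theory leads one to expect that the ratios in 1.1 stay bounded as $n\to\infty$. It does not give estimates that are uniform when the gap closes or an interval shrinks, as happens for badly conditioned systems. We know of no earlier improvement of the order in 1.1 with this uniformity.

Our purpose is to find the true size of the loss for Saad's polynomial. Put

$$\rho=\max\Big\{\frac{d-b}{c-a},\frac{c-a}{d-b}\Big\},\qquad \kappa=\max\Big\{\frac ab,\frac dc\Big\}. \tag{1.2}$$

We prove, for every degree and all such intervals, that the first factor in 1.1 can be replaced by $C\rho^{1/4}$ and the second by $5\kappa^{1/4}$. The number $\rho$ never exceeds the ratio of the longer length to the shorter, and it does not depend on the position of the origin in the gap. For intervals of comparable lengths, $p_n^*$ is therefore minimax up to a constant factor however large the condition number is. For example, $\rho<3$ for the linear systems tested in [9].

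We also show that $\min\{n^{1/2},R^{1/4}\}$ is the exact order of the worst case under the constraint $\rho\le R$, and that a rescaling of the two weights removes the dependence on $\rho$. We do not compute the absolute constant $C$, so 1.1 may be numerically smaller at moderate degrees.

Two of our tools are classical. The function $H$ of Lemma 2.3 is modelled on the Pell type equations of Akhiezer and Peherstorfer for orthogonal polynomials on several intervals (see [7]), although here it is analytic across only one of the intervals. Lemma 3.5 is an application of the two constants principle (see [8]).

Section 2 sets up the notation and the basic identities. Section 3 proves the upper bounds and section 4 the lower bounds. Section 5 draws the consequences for linear systems.

## 2. Residual polynomials in two disjoint intervals

### 2.1. Definitions and notation

Let $P_n$, $n\ge1$, be the space of real polynomials of degree at most $n$, and let $\|\cdot\|_\infty$ be the uniform norm on $E$. The Chebyshev measure of an interval $[\alpha,\beta]$ is the probability measure $\pi^{-1}[(s-\alpha)(\beta-s)]^{-1/2}ds$. Those of $[a,b]$ and $[c,d]$ are denoted by $\mu_1$ and $\mu_2$. The norm of [9] is given by $\|h\|_C^2=2\int h^2\,d(\mu_1+\mu_2)$.

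We treat two measures $\mu=\theta_1\mu_1+\theta_2\mu_2$ together, and attach a number $\gamma\ge1$ to each:

- the *plain weight*: $\theta_1=\theta_2=1$ and $\gamma=\rho^{1/2}$;
- the *balanced weight*: $\theta_1=(c-a)^{1/2}$, $\theta_2=(d-b)^{1/2}$ and $\gamma=1$.

Let $p$ minimize $\int p^2d\mu$ over $p\in P_n$ with $p(0)=1$. For the plain weight $p=p_n^*$. For the balanced weight we write $p=p_n^B$. Let $t=p_n^\infty$ minimize $\|t\|_\infty$ under the same constraints, and set

$$\lambda=\int p^2d\mu,\qquad \tau=\|t\|_\infty .$$

Clearly $\tau\le1$ and $\lambda\le(\theta_1+\theta_2)\tau^2$. The normal equations for $p$ are

$$\int hp\,d\mu=\lambda h(0),\qquad h\in P_n. \tag{2.1}$$

We will compare $\lambda$ with a local mass $m(x)$, defined by

$$m(x)=\theta_1(x/a)^{1/2}\ \text{ on }[a,b],\qquad m(x)=\theta_2(x/d)^{1/2}\ \text{ on }[c,d],$$

and we put $\Lambda(x)=\lambda/m(x)$.

The reflection $s\mapsto-s$ exchanges the two intervals and respects all these definitions. Statements about $x\in E$ therefore need only be proved for $x\in[c,d]$. The letters $C,C_1,C_2$ denote positive absolute constants, and $C$ may change from one occurrence to the next. We always write $y=\operatorname{Im}z$.

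The first lemma measures the influence of $[a,b]$ at a point of $[c,d]$.

**Lemma 2.1:** Let $x\in[c,d]$ and $\xi(z)=x/(x-z)$. Let $\sigma$ be the Chebyshev measure of $[\alpha,\beta]=\xi([a,b])\subset(0,1)$. Then for every real polynomial $D$,

$$\theta_1\int \xi(s)^2D(\xi(s))^2\,d\mu_1(s)\le\gamma\,m(x)\int D^2d\sigma. \tag{2.2}$$

Proof: The change of variable $\xi=\xi(s)$ turns $d\mu_1$ into $(\alpha\beta)^{1/2}\xi^{-1}d\sigma$. The left side is thus at most $\theta_1\alpha^{1/2}\int D^2d\sigma$. Since $\alpha=x/(x-a)$, for both weights

$$\theta_1\alpha^{1/2}\le\theta_1\Big(\frac x{c-a}\Big)^{1/2}\le\gamma\theta_2\Big(\frac x{d-b}\Big)^{1/2}\le\gamma m(x).$$

Q.E.D.

For later use we note the identity

$$\frac z{z-s}=\frac{(\xi(z)-1)\,\xi(s)}{\xi(z)-\xi(s)}. \tag{2.3}$$

### 2.2. The function of the second kind

For $z\notin E$ define

$$Q(z)=\int\frac{s\,p(s)}{z-s}\,d\mu(s).$$

**Lemma 2.2:** For $h\in P_n$,

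$$h(z)Q(z)=\int\frac{s\,h(s)p(s)}{z-s}\,d\mu(s)=-\lambda h(0)+z\int\frac{h(s)p(s)}{z-s}\,d\mu(s). \tag{2.4}$$

For $z=x+iy$ with $x$ real and $y\ne0$,

$$|p(x)|\,|Q(z)|\le|p(z)Q(z)|\le\lambda|z|/|y|. \tag{2.5}$$

Proof: As a function of $s$, the expression $s(h(z)-h(s))/(z-s)$ is a polynomial of degree at most $n$ which vanishes at $0$. So 2.1 gives the first equality in 2.4. The second follows from $s/(z-s)=-1+z/(z-s)$ and 2.1. Taking $h=p$ and using $|s|/|z-s|\le|z|/|y|$ for real $s$, we get the second inequality in 2.5.

The first inequality holds because all zeros of $p$ are real. Indeed, a nonreal pair $\zeta,\bar\zeta$ would contribute the factor $(1-s\operatorname{Re}\zeta^{-1})^2+s^2(\operatorname{Im}\zeta^{-1})^2$. Deleting its second term would decrease $\int p^2d\mu$ and preserve $p(0)=1$.

Q.E.D.

Let $S(z)=[(z-c)(z-d)]^{1/2}$, with $S(z)\sim z$ at infinity, so that $\int(z-s)^{-1}d\mu_2(s)=1/S(z)$. To separate the two intervals, put

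$$u(z)=-\lambda+\theta_1z\int\frac{p(s)}{z-s}\,d\mu_1(s),\qquad v(z)=-\lambda+\theta_1z\int\frac{t(s)p(s)}{z-s}\,d\mu_1(s),$$

$$W_\phi(z)=\theta_2z\int\frac{\phi(s)}{z-s}\,d\mu_2(s).$$

The functions $u$ and $v$ are analytic outside $[a,b]$, infinity included. By 2.4,

$$Q=u+W_p,\qquad tQ=v+W_{tp}. \tag{2.6}$$

Taking the imaginary part of $1/S$ and then using the Cauchy–Schwarz inequality, we obtain

$$\int\frac{d\mu_2(s)}{|z-s|^2}\le\frac1{|y||S(z)|},\qquad |W_p(z)|^2\le\frac{\theta_2\lambda|z|^2}{|y||S(z)|}. \tag{2.7}$$

The next lemma converts estimates off the real axis into estimates on $[c,d]$.

**Lemma 2.3:** The function

$$H=S^2Q^2-2\theta_2\,zS\,pQ \tag{2.8}$$

extends analytically to $\mathbb C\setminus[a,b]$ and is $O(z)$ at infinity. For $x\in[c,d]$ it satisfies $|H(x)|\ge\theta_2^2x^2p(x)^2$.

Proof: We have $Q=\theta_2zp/S+Y$, where

$$Y(z)=\theta_1\int\frac{s\,p(s)}{z-s}\,d\mu_1(s)-\theta_2\int\frac{zp(z)-sp(s)}{z-s}\,d\mu_2(s)$$

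is analytic in $\mathbb C\setminus[a,b]$ and real on $[c,d]$. Hence $H=S^2Y^2-\theta_2^2z^2p^2$. This gives the extension, and also the inequality because $S^2\le0$ on $[c,d]$. Finally $Q$ and $pQ$ are $O(1/z)$ by 2.4.

Q.E.D.

## 3. Comparison with the minimax polynomial

We first bound $p(x)$ in terms of $\Lambda(x)$, and then bound $\Lambda(x)$ in terms of $\tau$.

### 3.1. Pointwise bounds

**Lemma 3.1:** For $x\in E$ we have $p(x)^2\le4\Lambda(x)^2+8\sqrt2\,\Lambda(x)$.

Proof: The function $F(z)=H(z)/[(z+c)(z+d)]$ is analytic and bounded in the closed right half plane. On the imaginary axis, 2.5 and $p(0)=1$ give $|Q|\le|pQ|\le\lambda$. There we also have $|z+c||z+d|=|S|^2\ge|y|d$. Therefore

$$|F(iy)|\le\lambda^2+2\lambda\theta_2(|y|/d)^{1/2}.$$

The positive harmonic function $\sqrt2\operatorname{Re}z^{1/2}$ has boundary values $|y|^{1/2}$. By the maximum principle, $|F(x)|\le\lambda^2+2\sqrt2\,\lambda m(x)$ for $x\in[c,d]$. On the other hand, Lemma 2.3 and $(x+c)(x+d)\le4xd$ give $|F(x)|\ge m(x)^2p(x)^2/4$.

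Q.E.D.

**Lemma 3.2:** If $x\in E$ and $\Lambda(x)\ge20\gamma$, then $|p(x)|\le3$.

Proof: Let $x\in[c,d]$ and $z=x+ix$. Then $|S(z)|^2\ge xd/\sqrt2$. From 2.2 with $D=1$ and from 2.7,

$$|z|^2\int\frac{d\mu(s)}{|z-s|^2}\le2\gamma m(x)+3m(x)\le\frac\lambda4.$$

By 2.4 with $h=1$ and the Cauchy–Schwarz inequality, $|Q(z)+\lambda|\le\lambda/2$. Thus $|Q(z)|\ge\lambda/2$, and 2.5 gives $|p(x)|\le2\sqrt2$.

Q.E.D.

### 3.2. A bound for the least squares error

**Lemma 3.3:** Let $c\le x\le d/4$ and $0<\varepsilon\le1/2$. The interval $I=[(1+\varepsilon/2)x,(1+\varepsilon)x]$ contains a closed set $G$ of Lebesgue measure at least $\varepsilon x/4$ on which

$$|v-tu|\le C\varepsilon^{-3/4}\,\tau\,(\lambda m(x))^{1/2}.$$

Proof: By 2.6, $v-tu$ is the polynomial

$$\theta_2z\int\frac{t(z)-t(s)}{z-s}\,p(s)\,d\mu_2(s).$$

On $(c,d)$ it equals $tW_p-W_{tp}$, the integrals being principal values.

Write $s=(c+d)/2+\frac12(d-c)\cos\vartheta$, and let $\phi(s)=\sum\phi_k\cos k\vartheta$ be a real polynomial. The classical formula for the Hilbert transform of the Chebyshev polynomials gives

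$$|S(s)W_\phi(s)|=\theta_2\,s\,\Big|\sum\phi_k\sin k\vartheta\Big|.$$

Since $d\mu_2=ds/(\pi|S|)$, Parseval's identity yields

$$\int_c^d\frac{|S(s)|}{\pi s^2}\,|W_\phi(s)|^2ds\le\theta_2^2\int\phi^2d\mu_2\le\theta_2\int\phi^2d\mu.$$

On $I$ we have $s\le2x$ and $|S(s)|\ge\frac12(\varepsilon xd)^{1/2}$. The mean of $|W_\phi|^2$ over $I$ is therefore at most $16\pi\varepsilon^{-3/2}m(x)\int\phi^2d\mu$.

Apply this to $\phi=p$ and $\phi=tp$. The mean of $|v-tu|^2$ over $I$ is then at most $64\pi\varepsilon^{-3/2}\tau^2\lambda m(x)$. Take for $G$ the subset of $I$ where $|v-tu|^2$ is at most twice this bound.

Q.E.D.

**Lemma 3.4:** For $x\in E$ we have $\min\{\Lambda(x),20\gamma\}\le C\gamma\tau^2$.

Proof: This is trivial if $\tau>1/2$. We assume $\tau\le1/2$ and show that $\Lambda(x)\le C\gamma\tau^2$ for $x\in[c,d]$.

Suppose first that $x\le d/4$. Take a point $x'$ of the set $G$ of Lemma 3.3, with $\varepsilon=1/2$. By 2.2 with $D=1$,

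$$|u(x')+\lambda|\le(\gamma\lambda m(x'))^{1/2},\qquad |v(x')+\lambda|\le\tau(\gamma\lambda m(x'))^{1/2}.$$

As $m(x')\le2m(x)$ and $|t(x')|\le\tau$, Lemma 3.3 gives

$$\lambda\le\tau\lambda+C\tau(\gamma\lambda m(x))^{1/2},$$

and the claim follows.

Now let $x>d/4$, so that $m(x)\ge\theta_2/2$. If $\theta_1\le3\theta_2$, then $\lambda\le4\theta_2\tau^2$ and $\Lambda(x)\le8\tau^2$. Otherwise the weight is the balanced one and $c-a>9(d-b)$, whence $|a|>8(d-b)$. The point $x'=b-d$ then lies in $[a/4,b]$, so the reflection of the first case applies to it. Since $m(x')=\theta_2(1+c/|a|)^{1/2}\le4m(x)$, we get $\Lambda(x)\le4\Lambda(x')\le C\gamma\tau^2$.

Q.E.D.

### 3.3. Intervals of very different lengths

The preceding lemmas suffice when $\gamma$ is bounded. For large $\gamma$ the term $\Lambda^2$ in Lemma 3.1 is too large to give the sharp power of $\rho$. In this subsection the weight is the plain one, and $x$ is a fixed point such that

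$$c\le x\le d/4,\qquad \Lambda(x)\le20\gamma,\qquad p(x)^2\ge\Lambda(x). \tag{3.1}$$

We write $m=m(x)$ and $\Lambda=\Lambda(x)$. Let $\xi_0$ and $\Delta<1/2$ be the midpoint and the half width of the interval $[\alpha,\beta]$ of Lemma 2.1, and set

$$L=\log(1/\Delta)>\log2,\qquad K=2+\frac{\log\gamma}L.$$

We will lose a factor $K$ in bounding $p(x)^2$ by $\Lambda$, and recover the same factor in the bound for $\Lambda$. Both steps start from 2.5, which forces $Q$ to be small on the vertical line through $x$ when $p(x)$ is large. The following lemma carries such a bound to a neighborhood of $x$.

**Lemma 3.5:** Assume 3.1. Let $0<r\le x$ and $U\ge(\lambda m)^{1/2}$, and suppose that

$$|u(x+iy)|\le U\max\{1,r/|y|\},\qquad 0<|y|\le x.$$

Then for $0<|z-x|\le x/2$,

$$|u(z)|\le4U\Big(1+\frac r{|z-x|}\Big)\exp\Big(C_1K\frac{|z-x|}x\Big).$$

Proof: Regard $u$ as a function of $\xi=x/(x-z)$. It is analytic on the sphere outside $[\alpha,\beta]$. The vertical segment becomes $\Sigma=\{i\eta:\eta\in\mathbb R,\ |\eta|\ge1\}$, and we must estimate $u$ for $|\xi|\ge2$.

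Let $\Gamma$ be the circle $|\xi-\xi_0|=3\Delta/2$, which lies in $|\xi|<2$. On $\Gamma$, by 2.3, 2.2 and $\lambda\le20\gamma m$,

$$|u|\le\lambda+\frac4\Delta(\gamma\lambda m)^{1/2}\le\frac{7\gamma^{1/2}}\Delta\,U\le e^{2KL}U. \tag{3.2}$$

The function $w=\xi+(1+\xi^2)^{1/2}$ maps $\mathbb C\setminus\Sigma$ conformally onto the right half plane. From $2\xi=w-1/w$ we get

$$|\xi|\le\max\{|w|,1/|w|\}\le2|\xi|+1.$$

Hence the analytic function $\Phi=(1+rw/x)(1+r/(xw))$ satisfies

$$\max\{1,r|\xi|/x\}\le|\Phi|\le4(1+r|\xi|/x). \tag{3.3}$$

With $w_0=w(\xi_0)\in[1,1+\sqrt2]$, the Green function of $\mathbb C\setminus\Sigma$ with pole $\xi_0$ is

$$g(\xi)=\frac12\log\Big(1+\frac{4w_0\operatorname{Re}w}{|w-w_0|^2}\Big).$$

For $|\xi|\ge2$ we have $|w-w_0|\ge1/C$, and so

$$g\le C\min\{|w|,1/|w|\}\le C/|\xi|.$$

The closed disk bounded by $\Gamma$ lies within distance $3/4$ of $[0,1]$. On this fixed compact subset of $\mathbb C\setminus\Sigma$ we have $\operatorname{Re}w\ge1/C$ and $|w'|\le C$. Thus on $\Gamma$,

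$$g\ge\tfrac12\log(1+C^{-1}\Delta^{-2})\ge L/C.$$

The subharmonic function $\log|u/(U\Phi)|$ is bounded above in the part of $\mathbb C\setminus\Sigma$ outside $\Gamma$. By the hypothesis, 3.2 and 3.3, its boundary values are at most $0$ on $\Sigma$ and at most $2KL$ on $\Gamma$. The maximum principle, in which the single boundary point at infinity may be ignored, shows that it is at most $CKg$. The lemma follows from 3.3 and $|\xi|=x/|z-x|$.

Q.E.D.

**Lemma 3.6:** Under 3.1, $p(x)^2\le CK\Lambda$.

Proof: Put $r=x/K\le x/2$ and $S_0=|S(x+ir)|\le(2xd)^{1/2}$. Then $S_0/r\le\sqrt2K/m$, so it is enough to show that $p(x)^2\le C\lambda S_0/r$. We may assume $p(x)^2\ge\lambda S_0/r$.

Considering the factors $z-c$ and $z-d$ separately, we see that

$$|S(x+iy)|\ge S_0\min\{1,|y|/r\},\qquad |S(z)|\le\sqrt2\,S_0\ \text{ for }|z-x|\le r.$$

Let $U_0^2=2\lambda x^2/(rS_0)$, which is at least $\lambda m$. For $0<|y|\le x$, inequalities 2.5 and 2.7 give

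$$|Q(x+iy)|\le U_0\,r/|y|,\qquad |W_p(x+iy)|\le U_0\max\{1,r/|y|\}.$$

By 2.6, Lemma 3.5 applies with $U=2U_0$. It shows that $|u|\le CU_0$ on the circle $|z-x|=r$. On this circle, 2.5–2.8 yield

$$|H(z)|\le2|Su|^2+\frac{4\lambda|z|^2|S|}{|y|}\le\frac{C\lambda x^2S_0}{|y|}.$$

The factor $1-(z-x)^2/r^2$ has modulus $2|y|/r$ on the circle and equals $1$ at the center. Its product with $H$ is analytic in the closed disk. By the maximum principle and Lemma 2.3,

$$x^2p(x)^2\le|H(x)|\le C\lambda x^2S_0/r.$$

Q.E.D.

**Lemma 3.7:** Under 3.1, $K\Lambda\le C\gamma\tau^2$.

Proof: We first show that $v$ is small on part of $[x,3x/2]$. For $0<|y|\le x$ we have $|S(x+iy)|^2\ge|y|d/2$. Using $p(x)^2\ge\Lambda$ in 2.5, together with 2.7, we obtain

$$|Q(x+iy)|\le(2\lambda m)^{1/2}\frac x{|y|},\qquad |W_p(x+iy)|\le2(\lambda m)^{1/2}\frac x{|y|}.$$

So Lemma 3.5 applies with $r=x$ and $U=4(\lambda m)^{1/2}$. Fix the absolute constant $\varepsilon=\min\{1/2,\log2/(4C_1)\}$, for which $e^{C_1K\varepsilon}\le C\gamma^{1/4}$. On the set $G$ of Lemma 3.3 we get $|u|\le C\gamma^{1/4}(\lambda m)^{1/2}$, and therefore

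$$|v|\le C\tau\gamma^{1/4}(\lambda m)^{1/2}\quad\text{on }G. \tag{3.4}$$

We now extrapolate from $G$ to the origin, where $v=-\lambda$. Let $J\ge0$ be an integer. Since $G$ has measure at least $\varepsilon x/4$, we can choose successively points $x_0<\dots<x_J$ of $G$ with gaps at least $\varepsilon x/(4(J+1))$. Let $\eta(z)=2x/(2x-z)$ be the map of Lemma 2.1 for the point $2x\in[c,d]$, and put $\eta_k=\eta(x_k)$. Then

$$2\le\eta_k\le4,\qquad |\eta_j-\eta_k|\ge\frac{\varepsilon|j-k|}{2(J+1)}.$$

The formula $2\Delta=x(b-a)/[(x-a)(x-b)]$ shows that $\eta([a,b])\subset(0,1)$ has half width at least $\Delta/2$. Let $\sigma$ be the Chebyshev measure of this interval, let $\hat T_j$ be the Chebyshev polynomials transplanted to it, and set

$$D=\frac1{J+1}\sum_{j=0}^J\frac{\hat T_j}{\hat T_j(1)}.$$

As $\hat T_j(1)\ge1$, we have

$$D(1)=1,\qquad \int D^2d\sigma\le\frac1{J+1},\qquad |D(\eta_k)|\le(16/\Delta)^J.$$

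Consider the partial fraction expansion

$$D(\eta)\prod_{k=0}^J\frac{\eta_k-1}{\eta_k-\eta}=\sum_{k=0}^J\omega_k\frac{\eta_k-1}{\eta_k-\eta},\qquad \omega_k=D(\eta_k)\prod_{j\ne k}\frac{\eta_j-1}{\eta_j-\eta_k}.$$

Setting $\eta=1$ gives $\sum\omega_k=1$. Moreover, since $(J+1)^J\le e^JJ!$,

$$\sum_k|\omega_k|\le\Big(\frac{96(J+1)}{\varepsilon\Delta}\Big)^J\sum_k\frac1{k!(J-k)!}\le\Big(\frac{192e}{\varepsilon\Delta}\Big)^J\le e^{C_2JL}.$$

By the definition of $v$ and by 2.3 for the map $\eta$,

$$\sum_k\omega_kv(x_k)=-\lambda+\int\eta(s)D(\eta(s))\prod_k\frac{\eta_k-1}{\eta_k-\eta(s)}\;t(s)p(s)\,d\mu_1(s).$$

The product lies in $(0,1)$ because $\eta(s)<1$. The Cauchy–Schwarz inequality, 2.2 and 3.4 now give

$$\lambda\le C\tau(\lambda m)^{1/2}\Big[\Big(\frac\gamma{J+1}\Big)^{1/2}+\gamma^{1/4}e^{C_2JL}\Big].$$

Choose $J=\lfloor\log\gamma/(8C_2L)\rfloor$. Then $K\le C(J+1)$, and the second term in the bracket is at most $\gamma^{3/8}$. Since also $K\le C\gamma^{1/4}$, the bracket is at most $C(\gamma/K)^{1/2}$. Squaring and dividing by $\lambda m$ completes the proof.

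Q.E.D.

### 3.4. The main result

**Theorem 3.8:** There is an absolute constant $C$ such that for all $a<b<0<c<d$ and all $n\ge1$, with $\rho$ and $\kappa$ as in 1.2,

$$\|p_n^*\|_\infty\le C\min\{n^{1/2},\rho^{1/4}\}\,\|p_n^\infty\|_\infty, \tag{3.5}$$

$$\|p_n^\infty\|_C\le5\kappa^{1/4}\,\|p_n^*\|_C, \tag{3.6}$$

$$\|p_n^B\|_\infty\le C\,\|p_n^\infty\|_\infty. \tag{3.7}$$

Proof: The bound by $n^{1/2}$ in 3.5 is contained in 1.1. For the rest of 3.5 and for 3.7, it suffices to prove for both weights that

$$p(x)^2\le C\gamma\tau^2,\qquad x\in[c,d].$$

If $\Lambda(x)\ge20\gamma$, then $\tau\ge1/C$ by Lemma 3.4 and $|p(x)|\le3$ by Lemma 3.2, so the claim holds. Suppose that $\Lambda(x)<20\gamma$. Lemma 3.4 then gives $\Lambda(x)\le C\gamma\tau^2$.

If $\Lambda(x)\le20$, Lemma 3.1 gives $p(x)^2\le92\Lambda(x)$, and the claim follows. This covers the balanced weight. It also covers the plain weight when $x>d/4$, since there $\Lambda(x)\le4\tau^2\le4$. The claim is also clear if $p(x)^2<\Lambda(x)$. In the remaining case the weight is plain and 3.1 holds. Lemmas 3.6 and 3.7 then give

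$$p(x)^2\le CK\Lambda(x)\le C\gamma\tau^2.$$

To prove 3.6, take the plain weight and put $\Lambda_0=\lambda\kappa^{1/2}$. Then $\Lambda(x)\le\Lambda_0$ on $E$, and Lemma 3.1 gives

$$\tau^2\le\|p_n^*\|_\infty^2\le4\Lambda_0^2+8\sqrt2\,\Lambda_0. \tag{3.8}$$

If $\Lambda_0\le1/12$, the right side is at most $12\Lambda_0$. Otherwise $\tau^2\le1\le12\Lambda_0$. Hence

$$\|p_n^\infty\|_C^2\le4\tau^2\le48\kappa^{1/2}\lambda=24\kappa^{1/2}\|p_n^*\|_C^2.$$

Q.E.D.

Inequality 3.8 also gives a fully explicit bound in the uniform norm once the minimax value is small. Since $\lambda\le2\tau^2$, it shows that $\|p_n^*\|_\infty\le5\kappa^{1/4}\|p_n^\infty\|_\infty$ whenever $\|p_n^\infty\|_\infty\le\frac13\kappa^{-1/4}$.

## 4. Sharpness of the bounds

The order in 3.5 is attained when one interval is very short and suitably close to the origin.

**Theorem 4.1:** There is an absolute constant $C$ with the following property. For every $n\ge1$ and $R\ge1$ there exist $a<b<0<c<d$ with $\rho\le R$ and

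$$\|p_n^*\|_\infty\ge C^{-1}\min\{n^{1/2},R^{1/4}\}\,\|p_n^\infty\|_\infty.$$

Proof: Let $M=\lfloor\min\{n/2,R^{1/2}/3\}\rfloor$. If $M=0$, the minimum in the statement is less than $2$, and any symmetric pair of intervals will do. Let $M\ge1$, and put

$$\varphi=1/M,\qquad c=\cosh\varphi-1,\qquad d=\cosh\varphi+1,\qquad \hat T_j(s)=T_j(\cosh\varphi-s).$$

Write $\|\cdot\|_2$ for the norm of $L^2(\mu_2)$, and give this norm to the space $P_n^0=\{h\in P_n:h(0)=0\}$. The norm of the functional $h\mapsto h(b)$ on $P_n^0$ is continuous in $b$, vanishes at $b=0$, and is unbounded as $b\to-\infty$. Fix $b<0$ for which it equals $1$. The polynomial $h_0\in P_n^0$ representing the functional satisfies $\|h_0\|_2=h_0(b)=1$. Write

$$b=\cosh\varphi-\cosh\psi\quad(\psi>\varphi),\qquad \nu=M(\psi-\varphi),\qquad l=n-2M.$$

We first show that $h_0$ is large somewhere on $[c,d]$. The polynomial

$$h=\frac1M\sum_{j=n-M+1}^n\Big(\frac{\hat T_j}{\cosh j\varphi}-\frac{\hat T_{j-M}}{\cosh(j-M)\varphi}\Big)$$

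belongs to $P_n^0$, and orthogonality gives $\|h\|_2\le M^{-1/2}/\cosh l\varphi$. The numbers $e_j=\cosh j\psi/\cosh j\varphi$ satisfy

$$\log e_j=\int_\varphi^\psi j\tanh(js)\,ds.$$

They increase with $j$, and $\log(e_j/e_{j-M})\ge\nu\tanh1\ge\frac34\nu$ for $j\ge M$. Thus $h(b)\ge\frac34\nu e_l$. Since $h(b)\le\|h\|_2$,

$$\tfrac34\,\nu M^{1/2}\cosh l\psi\le1.$$

In particular $M\psi=1+\nu\le7/3$, and so

$$\nu e^{n\psi}\le2e^{14/3}\nu\cosh l\psi\le300\,M^{-1/2}. \tag{4.1}$$

Let $N=\max_{[c,d]}|h_0|$. The polynomial $\zeta^nh_0(\cosh\varphi-(\zeta+\zeta^{-1})/2)$ is bounded by $N$ in the unit disk and vanishes at $\zeta=e^{-\varphi}$. The Schwarz lemma at $\zeta=e^{-\psi}$ gives

$$e^{-n\psi}\le N\,\frac{\sinh((\psi-\varphi)/2)}{\sinh((\psi+\varphi)/2)}\le N\,\frac{\psi-\varphi}{\psi+\varphi}\le\frac{N\nu}2.$$

By 4.1, $N\ge M^{1/2}/150$.

Next let $q_0\in P_n$ minimize $\|q\|_2$ subject to $q(0)=1$. It is orthogonal to $P_n^0$ and is given by

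$$q_0=\frac{1+2\sum_{j=1}^n\cosh(j\varphi)\,\hat T_j}{1+2\sum_{j=1}^n\cosh^2(j\varphi)}.$$

Hence $|q_0|\le1$ on $[c,d]$ and $q_0(b)\ge1$. Under the same constraint, the minimizer of $q(b)^2+\|q\|_2^2$ is $q=q_0-\frac12q_0(b)h_0$. Consequently

$$\max_{[c,d]}|q|\ge M^{1/2}/300-1.$$

Finally let $a$ increase to $b$. The positive definite quadratic form $\int h^2d(\mu_1+\mu_2)$ on $P_n$ converges to the positive definite form $h(b)^2+\|h\|_2^2$, so $p_n^*\to q$. Also

$$\rho\to\frac{d-b}{c-b}<\frac dc=\coth^2\frac1{2M}\le(2M+1)^2\le R.$$

For $a$ close to $b$ we thus have $\rho\le R$. Because $\|p_n^\infty\|_\infty\le1$, we also have

$$\frac{\|p_n^*\|_\infty}{\|p_n^\infty\|_\infty}\ge\max\Big\{1,\frac{M^{1/2}}{300}-2\Big\}\ge\frac{M^{1/2}}{900}.$$

The theorem follows from $M\ge\min\{n,R^{1/2}\}/6$.

Q.E.D.

The power of $\kappa$ in 3.6 cannot be lowered either. Take $E=[-1,-c]\cup[c,1]$, for which $\rho=1$ and $\kappa=1/c$. The minimax polynomial is unique, hence even, so that

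$$p_n^\infty(s)=\pm\tau\,T_{\lfloor n/2\rfloor}\Big(\frac{2s^2-1-c^2}{1-c^2}\Big).$$

As $n\to\infty$ we have $\tau\to0$, and $\|p_n^\infty\|_C^2/\tau^2\to2$ by the Riemann–Lebesgue lemma. Lemma 3.4 at $x=c$ gives $\lambda\le C\kappa^{-1/2}\tau^2$ for large $n$. Hence $\|p_n^\infty\|_C\ge C^{-1}\kappa^{1/4}\|p_n^*\|_C$ for large $n$.

## 5. Application to the solution of indefinite systems

Let $A$ be symmetric with spectrum in $E$. Then $\|h(A)r_0\|\le\|h\|_\infty\|r_0\|$ for every polynomial $h$, and Theorem 3.8 has the following immediate consequence.

**Corollary 5.1:** In exact arithmetic, the residuals of the Generalized Chebyshev Iteration satisfy

$$\|r_n\|\le C\rho^{1/4}\,\|p_n^\infty\|_\infty\,\|r_0\|,\qquad n\ge1.$$

If the iteration is run with the balanced weight, the same inequality holds without the factor $\rho^{1/4}$.

In particular the factor $2(n+1)^{1/2}$ in the a priori bound of [9, Theorem 4.3] can be replaced by $C\rho^{1/4}$, and by $C$ for the balanced weight.

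The balanced weight requires almost no change in the algorithm. Every inner product of polynomials in [9] is computed as a sum of two terms, one for each interval. It suffices to multiply these terms by $(c-a)^{1/2}$ and $(d-b)^{1/2}$ respectively. The three term recurrence is retained, and no additional vector operation is needed. Scaling the Chebyshev weights of subintervals is a familiar device in polynomial filtering [10]. Our contribution here is the particular choice and the guarantee 3.7.

## 6. Conclusion

For two intervals on opposite sides of the origin, Theorems 3.8 and 4.1 show that the largest value of $\|p_n^*\|_\infty/\|p_n^\infty\|_\infty$ subject to $\rho\le R$ has the order $\min\{n^{1/2},R^{1/4}\}$, uniformly in $n$ and $R$. A large loss is thus possible only when equal masses are given to intervals of very different lengths, and rescaling the two masses removes it. The best constants, and the corresponding question for more than two intervals, are not settled here.
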